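\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Sharp Limits of Data-Driven Exploration in Continuous-Time Indefinite Linear--Quadratic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much is gained by letting the data choose the variance of a Gaussian policy in continuous-time linear--quadratic (LQ) reinforcement learning with a scalar state, state- and control-dependent volatility, and no control cost. Huang and Zhou proved a regret bound of order $N^{3/4}$ for a data-driven variance, the same as for a deterministic schedule, and asked whether adaptivity can provably help. We give two affirmative answers with matching lower and upper bounds. First, if the variance contributed by a unit control is known only up to a factor $\kappa$, the minimax regret has order $\sqrt N$ for data-driven variances and $\min\{N,\sqrt{N\log(e\kappa)}\}$ for schedules, however the policy mean is updated. Second, for bounded coefficients we find, up to logarithms, the entire trade-off between the worst-case regret and the regret when the initial policy is already optimal. With constant coefficients, adaptivity gains a factor equal to the number of controls over a predetermined amount of exploration. With time-varying coefficients and a drift that may change between episodes, it gains a power of $N$. For example, when the minimax regret is $N^{3/4}$, attaining it costs $N^{3/4}$, $N^{1/2}$ or $N^{1/4}$ at an optimal initial policy, according as the variance is scheduled, adapted once per episode, or also allocated over time.
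\end{abstract}

\section{Introduction}

When the control enters the volatility, a stochastic LQ problem can be well posed without any control cost \cite{CLZ}. These indefinite problems are a natural test bed for continuous-time reinforcement learning (RL), where an agent explores by drawing its actions from a Gaussian policy \cite{WZZ,JZ}. A basic design decision is whether the variance of that policy should be fixed in advance or learned.

Huang, Jia and Zhou \cite{HJZ} fix it in advance and obtain regret $N^{3/4}$, up to logarithms, over $N$ episodes. Huang and Zhou \cite{HZ} learn it and obtain the same order. Their experiments favor learning in two situations: the preset exploration is too small, or it is too large for an initial policy that is nearly optimal. They leave open whether there is a theoretical advantage. A finer analysis of their algorithm cannot supply one, since its variance has a deterministic floor (Remark~\ref{rem}). What is needed is a lower bound against \emph{every} schedule and \emph{every} rule for updating the policy mean.

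The known lower bounds for LQ learning address a different question, namely the best regret over all learners. See \cite{SF,ZS,Liu} in discrete time and \cite{Jia} for a continuous-time adaptive control model. Scheduled noise attains the square-root rate in \cite{SF}, and in \cite{STZ} for diffusions with constant volatility. To our knowledge, no separation between scheduled and data-driven variances has been proved for the problem of \cite{HZ}.

This paper proves a sharp separation in each of the two situations. Theorem~\ref{t1} treats insufficient exploration, for the constant-coefficient model, the policies and the regret of \cite{HZ}. Uncertainty of size $\kappa$ about the scale of the control costs a schedule a factor $\sqrt{\log(e\kappa)}$, up to linear regret, and costs a data-driven learner nothing. Theorems~\ref{t2} and~\ref{t3} treat excessive exploration. Suppose there are $l$ controls, the worst-case regret must be of order $N\tau$, and $d$ time intervals are needed to approximate the optimal gain to squared error $\tau$. Up to logarithms, the least possible regret at an optimal initial policy is
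\[
\frac{l^2d}{\tau},\qquad \frac{l\sqrt d}{\tau},\qquad \frac{l}{\tau}
\]
for, respectively, a schedule, a data-driven covariance that is constant within each episode as in \cite{HZ}, and an unrestricted data-driven covariance.

Several ideas are borrowed. Regret frontiers of this kind are studied for bandits by Lattimore \cite{Lat} and Hadiji \cite{Had}. Foster, Krishnamurthy and Luo \cite{FKL} save exploration by exploiting that testing is cheaper than estimation; this is the closest precedent for our algorithm. Our drifting coefficient is the analogue of the confounder in semiparametric bandits \cite{KWS}, and the spread of past actions measures exploration in dynamic pricing \cite{KZ}. We use Assouad's method \cite{Tsy}, Ingster's random-sign mixture \cite{IS}, and a variant of Levin's work-investment strategy from property testing \cite{Gol}. The minimax exponents that appear along the way are of a familiar type (compare \cite{CG}); our contribution is the comparison between the kinds of exploration.

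Section~\ref{s2} sets up the problem and Section~\ref{s3} describes an algorithm. Section~\ref{s4} contains the results, and Section~\ref{s5} discusses their scope. The theorems are proved in the appendices.

\section{Problem Formulation and Preliminaries}\label{s2}

We normalize the horizon and the initial state to $1$ and fix $Q\ge0$, $H>0$ and $L\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $Q,H,L$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and set $0/0=0$.

\subsection{Stochastic LQ Control with Gaussian Policies}

The state $x\in\mathbb R$ and the control $u\in\mathbb R^l$ satisfy
\begin{equation}\label{sde}
\dd x=(Ax+B^\top u)\dd t+\sum_{j=1}^m(C_jx+D_j^\top u)\dd W^{(j)},\qquad x(0)=1.
\end{equation}
The coefficients are bounded Borel functions of $t$; in \cite{HZ} they are constants. Put $M=\sum_jD_jD_j^\top\succ0$, $S=\sum_jC_jD_j$, $\sigma^2=\sum_jC_j^2$, and
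\[
q(x,u)=\sigma^2x^2+2xS^\top u+u^\top Mu,\qquad \phi^*=-M^{-1}(B+S),\qquad g_\phi=M(\phi-\phi^*),
\]
\[
a(\phi)=2A+2B^\top\phi+q(1,\phi)=a(\phi^*)+(\phi-\phi^*)^\top g_\phi .
\]
A policy $(\phi,\Gamma)$ is the Gaussian law $\mathcal N(\phi(t)x,\Gamma(t))$, with gain $\phi$ and covariance $\Gamma\succeq0$. As in \cite{HZ}, it is valued through the second moment $\mu$ of the exploratory dynamics:
\[
\bar J(\phi,\Gamma)=-\frac Q2\int_0^1\mu\,\dd t-\frac H2\mu(1),\qquad \mu'=a(\phi)\mu+\tr(M\Gamma),\quad\mu(0)=1 .
\]
If $\mu^*$ corresponds to $(\phi^*,0)$, then $(\mu-\mu^*)'=a(\phi^*)(\mu-\mu^*)+\mu(\phi-\phi^*)^\top g_\phi+\tr(M\Gamma)$. In every class below, $|a(\phi^*)|\lesssim1$. Hence $\mu\ge\mu^*\gtrsim1$, and the loss satisfies
\begin{equation}\label{gap}
\Delta(\phi,\Gamma):=\bar J(\phi^*,0)-\bar J(\phi,\Gamma)\gtrsim\int_0^1\bigl[(\phi-\phi^*)^\top M(\phi-\phi^*)+\tr(M\Gamma)\bigr]\dd t .
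\end{equation}
The reverse inequality holds whenever the integrand is $\lesssim1$.

\subsection{Three Kinds of Exploration}

A learner knows $N$ and the class of environments, and may use a random seed. Let $\f_n$ be generated by the seed and the first $n$ episodes. Before episode $n$, the learner chooses an $\f_{n-1}$-measurable policy $(\phi_n,\Gamma_n)$ and a step $h$ with $1/h\in\mathbb N$. Following \cite{STZ}, the feedback acts continuously and the noise is sampled on a grid:
\[
u(t)=\phi_n(t)x(t)+v(t),\qquad v(t)=\Gamma_n(t)^{1/2}\varepsilon_k\quad\text{for }kh\le t<(k+1)h,
\]
where the $\varepsilon_k$ are fresh standard normal vectors. The learner observes them and the path of $x$. We write $x_k=x(kh)$. The regret is $R=\E\sum_{n\le N}\Delta(\phi_n,\Gamma_n)$.

A learner is \emph{scheduled} if all the $\Gamma_n$ are nonrandom, and \emph{episode-adaptive} if each $\Gamma_n$ is constant in $t$. A \emph{fully adaptive} learner is subject to neither restriction. In all three cases the gains may depend on the data in any way.

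A learner can also explore by varying its gain. We therefore define its \emph{noise budget} $X$ and its \emph{total exploration} $X^+$ by
\[
X=\sum_{n\le N}\int_0^1\tr\Gamma_n\,\dd t,\qquad X^+=X+\sum_{n\le N}\|\phi_n-\bar\phi\|^2,\qquad\bar\phi=\frac1N\sum_{n\le N}\phi_n .
\]

\subsection{Classes of Environments}

\paragraph{Unknown scale} For $1\le\kappa\le\infty$, let $\K_\kappa$ consist of the environments with $l=1$, constant coefficients, and
\[
|2A+\sigma^2|\le L,\qquad M(\phi^*)^2\le L,\qquad 1/\kappa\le M\le1 .
\]
The first two conditions say that the zero gain has a bounded mean-square growth rate and is within a bounded factor of optimal. On $\K_\kappa$ the policies are all constant pairs $(\phi,\Gamma)\in\mathbb R\times[0,\infty)$.

\paragraph{Bounded coefficients} For $0<s\le1$, let $\C_s$ consist of the environments with $l$ controls and
\[
|A|,\ \sigma^2,\ |\phi^*|\le L,\qquad L^{-1}I\preceq M\preceq LI,\qquad|\phi^*(t)-\phi^*(t')|\le L|t-t'|^s .
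\]
Let $\C_\infty$ be the subclass with constant coefficients. The class $\C_s^+$ additionally lets $A$ change between episodes: $A_n$ may be any $\f_{n-1}$-measurable function with $|A_n|\le L$. This does not affect $\phi^*$; the loss in episode $n$ is computed with $A_n$. On these classes, policies satisfy $|\phi|\le L$ and $\tr\Gamma\le L$. By \eqref{gap},
\begin{equation}\label{reg}
R\asymp\E\sum_{n\le N}\|\phi_n-\phi^*\|^2+\E X\ \ge\ \E X^+ .
\end{equation}
The zero gain plays the role of the initial policy. We denote by $R_0$ the supremum of the regret over the environments of the class with $\phi^*=0$.

\section{A Continuous-Time RL Algorithm that Tests before It Trains}\label{s3}

The algorithm in this section is for $\C_s^+$, where $s\in(0,1]\cup\{\infty\}$. Given $\tau\in(0,1]$, put
\begin{equation}\label{d}
d=\lfloor\tau^{-1/(2s)}\rfloor\quad(d=1\text{ if }s=\infty),\qquad\Lambda=\lceil\log(eN)\rceil .
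\end{equation}
Divide $[0,1]$ into $d$ equal \emph{cells}. A \emph{step function} is constant on each cell, and $P_d$ denotes averaging over cells. Throughout, $c_1$ is a large integer depending only on $L$.

\subsection{Gradient Estimation}

A \emph{probe} of size $n$ takes a gain $\phi$, a unit vector $\omega$ and a union of cells $U$. It plays $(\phi,\omega\omega^\top\mathbf 1_U)$ for $n$ episodes with $h=1/(dn^4)$, and computes
\[
Y_k=\omega^\top\varepsilon_k\,\frac{x_k}{x_k^2+\delta}\,\frac{x_{k+1}^2-x_k^2}{2},\qquad\delta=\sqrt h .
\]
This is the temporal-difference term in the policy gradient of \cite{HZ}, with critic $-x^2/2$, divided by $-(x_k^2+\delta)$. The division removes the influence of $A_n$ on its mean, up to a negligible error.

The output $\hat f$ is a step function that vanishes off $U$. On a cell in $U$, it equals $d/n$ times the sum of the $Y_k$ over that cell and over the $n$ episodes. It estimates $f=\mathbf 1_UP_d(\omega^\top g_\phi)$. A \emph{sweep} of size $n$ consists of $l$ probes of size $n$, with $U=[0,1]$ and $\omega=e_1,\dots,e_l$. It returns an estimate $\hat g$ of $P_dg_\phi$.

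\subsection{Policy Improvement}

Let $\lambda=1-L^{-2}$, and let $J$ be the least nonnegative integer with $\lambda^J\le\tau/(ld)$. Starting from $\phi^{(0)}=0$, set
\begin{equation}\label{train}
\phi^{(j+1)}=\Pi\bigl(\phi^{(j)}-L^{-1}\hat g^{(j)}\bigr),\qquad0\le j<J .
\end{equation}
Here $\hat g^{(j)}$ comes from a sweep of size $\lceil\lambda^{-j}\rceil$ at $\phi^{(j)}$, and $\Pi$ projects pointwise onto the ball of radius $L$.

\subsection{Testing the Initial Policy}

There is one test for each kind of learner. All three are run at the gain $0$.

\paragraph{Scheduled test} Run $c_1\Lambda$ sweeps of size $\lceil c_1ld/\tau\rceil$. Reject if more than half of them give $\|\hat g\|>\sqrt\tau/2$.

\paragraph{Episode-adaptive test} Run $c_1\Lambda$ trials. In each, draw $\omega$ uniformly from $\{\pm l^{-1/2}\}^l$ and run two probes of size $\lceil c_1l\sqrt d/\tau\rceil$ with this $\omega$ and $U=[0,1]$. The trial is positive if $\langle\hat f_1,\hat f_2\rangle>\tau/(4l)$. Reject if more than $5\%$ of the trials are positive.

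\paragraph{Fully adaptive test} Put $b=\tau/(18l\Lambda)$. For $r=1,\dots,ld\Lambda$, draw a cell and a coordinate uniformly and independently. Run $c_1\Lambda$ probes of size $\lceil c_1d/(rb)\rceil$ on that cell and coordinate alone, and let $\hat y_r$ be a median of their values. Reject if $|\hat y_r|\ge2\sqrt{rb}$ for some $r$.

\begin{algorithm}[H]
\caption{Test-Then-Train LQ-RL Algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $N,L,s,\tau$ and the kind of learner. Stop whenever $N$ episodes have been used.
\STATE Run the corresponding test.
\IF{the test rejects or the learner is scheduled}
\STATE Run \eqref{train}.
\ENDIF
\STATE From then on, play $(\phi^{(J)},0)$ if the test rejected, and $(0,0)$ otherwise.
\end{algorithmic}
\end{algorithm}

The algorithm uses only sampled states and actions, and estimates no model coefficient.

\section{Regret Analysis}\label{s4}

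\subsection{The Price of Insufficient Exploration}

\begin{theorem}\label{t1}
For all $N\ge1$ and $1\le\kappa\le\infty$,
\[
\inf_{\text{all learners}}\ \sup_{\K_\kappa}R\asymp\sqrt N,\qquad
\inf_{\text{scheduled learners}}\ \sup_{\K_\kappa}R\asymp\min\bigl\{N,\sqrt{N\log(e\kappa)}\bigr\}.
\]
\end{theorem}

In particular, on $\K_\infty$ every schedule has linear worst-case regret, while a data-driven variance achieves $\sqrt N$. The hard environment depends on $N$, so this is consistent with the instance-dependent bound of \cite{HJZ}.

The proof is in Appendix~\ref{a1}, and rests on the following comparison. Exploring through the gain costs $\sigma\sqrt N$ when $\sigma$ is large. But a large $\sigma$ also drives the typical state toward zero exponentially fast, after which even faint action noise is informative. Scheduled noise, weakened by the factor $1/\kappa$, becomes informative only when $\sigma^2$ reaches the order of $\log\kappa$. The next lemma gives the necessary half of this statement and underlies all our lower bounds.

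\begin{lemma}\label{info}
Let $1\le\sigma\le K$, and let $\alpha,\beta,\phi,v$ be bounded deterministic functions with $|\alpha|\le K^2$, $|\beta|\le1$, $|\phi|\le K$. Let $(W^{(0)},W)$ be a standard Brownian motion, $u=\phi x+v$, $q=\sigma^2x^2+|u|^2$, and
\[
\dd x=(\alpha x+\beta^\top v)\dd t+\sigma x\,\dd W^{(0)}+u^\top\dd W,\qquad x(0)=1 .
\]
Then $x^2+|v|^2\le3K^2q$. There is an absolute constant $c$ such that, whenever $v(t)\ne0$,
\[
\E\frac1{q(t)}\le e^{cK^2}\Bigl(1+\frac{\|v\|^2}{|v(t)|^2}\Bigr).
\]
\end{lemma}

\begin{proof}
The first claim follows from $|v|^2\le2|u|^2+2K^2x^2$. Let $y$ solve the same equation with $v=0$, and put $z=x-y$. Since $\log y(t)$ is Gaussian with mean and variance $O(K^2)$, we have $\E y(t)^{-4}\le e^{cK^2}$. By It\^o's formula, $\zeta=\E z^4$ satisfies $\zeta'\le cK^2\zeta+c|v|^2\sqrt\zeta$ and $\zeta(0)=0$. Hence $\sqrt\zeta\le e^{cK^2}\|v\|^2$, after enlarging $c$. Distinguishing the cases $|z|\le y/2$ and $|z|>y/2$ gives
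\[
\frac1{x^2+|v|^2}\le\frac4{y^2}+\frac{4z^2}{y^2|v|^2}.
\]
Take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The Price of Excessive Exploration}

With bounded coefficients, a suitable schedule is minimax optimal up to logarithms, as we shall see. The kinds of exploration then differ in what the worst-case guarantee costs when the initial policy is already optimal.

\begin{theorem}\label{t2}
There is $c_0>0$, depending only on $Q,H,L$, with the following property. Let $s\in(0,1]\cup\{\infty\}$ and $\tau\in(0,1]$, and define $d$ by \eqref{d}. If a learner has $R\le c_0N\tau$ throughout $\C_s$, then:
\begin{enumerate}[label=(\alph*)]
\item $R_0\gtrsim l/\tau$.
\item $\sup_{\C_s}\E X^+\gtrsim l^2d/\tau$. Consequently $\tau\gtrsim l\sqrt{d/N}$.
\end{enumerate}
If $R\le c_0N\tau$ throughout $\C_s^+$, then also:
\begin{enumerate}[label=(\alph*),start=3]
\item $R_0\gtrsim l\sqrt d/\tau$ if the learner is episode-adaptive.
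\item $R_0\gtrsim l^2d/\tau$ if the learner is scheduled.
\end{enumerate}
\end{theorem}

A learner can try to evade a restriction on $\Gamma_n$ by perturbing its gain instead, and the theorem deals with this in two ways. Part (b) counts such perturbations as exploration. By \eqref{reg}, it gives $R_0\gtrsim l^2d/\tau$ in \emph{fixed} environments for every learner whose expected total exploration is predetermined up to a constant factor. Parts (c) and (d) leave the gain free, and use $A_n$ to mask its effect on the drift.

The proof is in Appendix~\ref{a2}. The delicate part is (c), because the information collected in a cell depends on the state, which the learner steers. Lemma~\ref{info} shows that steering cannot concentrate this information in a few cells.

\subsection{Matching Regret Bounds}

\begin{theorem}\label{t3}
Suppose $l\sqrt{d/N}\le\tau\le1$. Let $F$ be $l^2d/\tau$, $l\sqrt d/\tau$ or $l/\tau$ for the scheduled, episode-adaptive or fully adaptive version of Algorithm~\ref{alg}, respectively. In every environment of $\C_s^+$,
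\[
R\lesssim\Lambda^3\min\bigl\{N\tau,\ F+N\|\phi^*\|^2\bigr\}.
\]
\end{theorem}

Thus the bounds of Theorem~\ref{t2} are sharp up to logarithms, and the savings persist when the initial policy is only nearly optimal. Table~\ref{tab} records the case of the smallest feasible $\tau$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&Minimax regret&Scheduled&Episode-adaptive&Fully adaptive\\
\midrule
$s=\infty$, $l^2\le N$&$l\sqrt N$&$l\sqrt N$&$\sqrt N$&$\sqrt N$\\
$s\le1$, $l=1$&$N^{\frac{2s+1}{4s+1}}$&$N^{\frac{2s+1}{4s+1}}$&$N^{1/2}$&$N^{\frac{2s}{4s+1}}$\\
$s=1/4$, $l=1$&$N^{3/4}$&$N^{3/4}$&$N^{1/2}$&$N^{1/4}$\\
\bottomrule
\end{tabular}
\caption{The minimax regret on $\C_s^+$, and the least $R_0$ of a learner of each kind that attains it, all up to logarithms.}\label{tab}
\end{table}

The proof, in Appendix~\ref{a3}, uses only the following property of probes.

\begin{lemma}\label{probe}
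Consider a probe of size $n$ in an environment of $\C_s^+$. Conditionally on the data preceding it, $\E\langle\hat f-f,\chi\rangle^2\lesssim\|\chi\|^2/n$ for every step function $\chi$ determined by those data. In particular, a sweep of size $n$ satisfies $\E\|\hat g-P_dg_\phi\|^2\lesssim ld/n$.
\end{lemma}

\begin{proof}
Fix an episode. Let $k$ range over the grid intervals in $U$, and let $\int_k$ denote integration over the $k$th one. For each fixed exponent $r$, the $L^r$ norms of $x(t)$ and of $(x(t)-x_k)/\sqrt h$ on that interval are $\lesssim1$. Put $\epsilon_k=\omega^\top\varepsilon_k$, $p_k=x_k/(x_k^2+\delta)$ and $\rho(x)=\delta/(x^2+\delta)$. Then $|p_k|\le\delta^{-1/2}$ and $p_kx_k=1-\rho(x_k)$. With $\mathcal M$ the martingale part of $x$, It\^o's formula gives
\[
Y_k=\epsilon_kp_k\int_k\Bigl[\tfrac12a(\phi)x^2+\epsilon_kx\,\omega^\top g_\phi+\tfrac12\epsilon_k^2\omega^\top M\omega\Bigr]\dd t+\epsilon_kp_k\int_kx\,\dd\mathcal M .
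\]
Let $Y_k'$ be the same expression with $x$ replaced by $x_k$ in the $\dd t$ integral. Then $\E(Y_k-Y_k')^2\lesssim h^3/\delta$. Since $|p_kx|\le1+|x-x_k|/\sqrt\delta$, we have $\E(Y_k')^2\lesssim h+h^2/\delta\lesssim h$. Given the past before $\varepsilon_k$ is drawn, $Y_k'$ has mean $(1-\rho(x_k))\int_k\omega^\top g_\phi\,\dd t$. Therefore
\[
Y_k-\int_k\omega^\top g_\phi\,\dd t=\eta_k+r_k,\qquad\E\eta_k^2\lesssim h,\qquad\E r_k^2\lesssim h^2\bigl(h/\delta+\E\rho(x_k)\bigr),
\]
where the $\eta_k$ are martingale differences across steps and episodes.

Take $\Psi$ with $\Psi''=\rho$ and $\Psi(0)=\Psi'(0)=0$. As $|\Psi'|\le2\sqrt\delta$, It\^o's formula yields $\E\int_0^1\rho(x)q(x,u)\,\dd t\lesssim\sqrt\delta$. On $U$ we have $\epsilon_k^2\lesssim q(x,u)+x^2$, and $\rho(x)x^2\le\delta$. Hence $\sum_k\E\int_k\rho(x)\epsilon_k^2\,\dd t\lesssim\sqrt\delta$. The function $\rho$ is $\delta^{-1/2}$-Lipschitz and $\epsilon_k$ is independent of $x_k$, so
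\[
h\sum_k\E\rho(x_k)\lesssim\sqrt\delta+\sqrt{h/\delta}=2h^{1/4}.
\]
Thus $\sum_k\E r_k^2/h\lesssim1/n$.

Finally, $\langle\hat f-f,\chi\rangle$ is the average over the $n$ episodes of $\sum_k\chi(kh)(\eta_k+r_k)$. Use orthogonality for the $\eta_k$ and the Cauchy--Schwarz inequality for the $r_k$. The bound for a sweep follows by summing over an orthonormal basis of step functions.
\end{proof}

\begin{remark}\label{rem}
The projection in \cite{HZ} enforces $\Gamma_n\succeq I/b_n$, with $b_n$ of order $n^{1/4}$. By \eqref{gap}, that algorithm has regret at least of order $N^{3/4}$ in every fixed environment, even if it starts at $\phi^*$. Its analysis is therefore tight up to logarithms.
\end{remark}

\section{Conclusions}\label{s5}

Data-driven exploration provably lowers regret in both situations examined numerically in \cite{HZ}, and the theorems above show that no rule can lower it further, apart from constants in Theorem~\ref{t1} and logarithms in Theorems~\ref{t2} and~\ref{t3}. They also show where there is little to gain. With one control and bounded constant coefficients, a well-chosen schedule matches every adaptive rule along the whole trade-off, up to logarithms.

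All statements concern Gaussian policies whose mean is linear in the state, with $H>0$ and with $N$ and $L$ known. The learners in Theorem~\ref{t1} read the volatility coefficients from the quadratic variation, so unlike Algorithm~\ref{alg} they are not model-free. We have not determined the exact logarithmic factors in the trade-off.

\appendix
\section{Proof of Theorem~\ref{t1}}\label{a1}

\paragraph{Lower bounds} Let $R$ now denote the worst-case regret of a learner on $\K_\kappa$, which we may assume finite. For $\sigma\ge1$, an admissible $M$ and $\theta\in[0,1]$, the environment
\[
\dd x=\bigl(-\tfrac12\sigma^2x-\theta\sqrt Mu\bigr)\dd t+\sigma x\,\dd W^{(1)}+\sqrt Mu\,\dd W^{(2)}
\]
lies in $\K_\kappa$ and has $\sqrt M\phi^*=\theta$. Let $\p_\theta$ be the law of the data. Since $Mu^2/q\le1$, Girsanov's theorem gives
\[
\KL(\p_0\|\p_\theta)=\tfrac12\theta^2\mathcal I,\qquad\mathcal I=\E_0\sum_{n\le N}\int_0^1\frac{Mu^2}{q}\,\dd t .
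\]
Given $\f_{n-1}$, episode $n$ contributes to $\mathcal I$ at most
\begin{equation}\label{one}
2M\phi_n^2/\sigma^2+e^{c_2\sigma^2}M\Gamma_n,
\end{equation}
with $c_2$ absolute. If $M\phi_n^2>\sigma^2$, this holds because the integrand is at most $1$. Otherwise, use $u^2\le2\phi_n^2x^2+2v^2$ and apply Lemma~\ref{info} with $K=\sigma$ to the control $\sqrt Mu$, conditionally on the $\varepsilon_k$.

We claim that $\mathcal I\lesssim R/\sigma^2$ implies $R\gtrsim\min\{N,\sigma\sqrt N\}$. Let $\Omega=\{\sum_nM\phi_n^2\le N\theta^2/4\}$. On $\Omega$ we have $\sum_n(\sqrt M\phi_n-\theta)^2\ge N\theta^2/4$. By \eqref{gap} and Markov's inequality, for some $c_3\asymp1$,
\[
\p_0(\Omega^c)+\p_\theta(\Omega)\le c_3R/(N\theta^2).
\]
If $4c_3R\ge N$, the claim holds. Otherwise, for $4c_3R/N<\theta^2\le1$, the total variation distance is at least $3/4$. Pinsker's inequality then gives $1\lesssim\theta^2R/\sigma^2$. Letting $\theta^2\downarrow4c_3R/N$ proves the claim.

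For any learner, take $\sigma=M=1$. Then \eqref{gap} and \eqref{one} give $\mathcal I\lesssim R$, so $R\gtrsim\sqrt N$.

For a scheduled learner, the same environment shows that $\sum_n\Gamma_n\lesssim R$, and this sum is nonrandom. Take $\sigma^2=\min\{N,(\log\kappa)/(c_2+1)\}$. If $\sigma<1$, the bound $R\gtrsim\sqrt N$ suffices. Otherwise take $M=\sigma^{-2}e^{-c_2\sigma^2}\ge1/\kappa$. Then \eqref{gap} and \eqref{one} give $\mathcal I\lesssim R/\sigma^2$, and the claim applies.

\paragraph{Upper bounds} In the first episode, play $(0,1)$ with $h=1$. The quadratic variation of $x$ has density $q(x(t),\varepsilon_0)$. Almost surely $\varepsilon_0\ne0$ and $q(1,\varepsilon_0)>0$, so $x$ is not constant. The polynomial $q(\cdot,\varepsilon_0)$ is thus determined, and with it $\sigma$, $S$ and $M$.

It remains to estimate $\beta=B/\sqrt M$. Given $\hat\beta$, we play $(\hat\phi,0)$ from then on, where $\sqrt M\hat\phi$ is $-\hat\beta-S/\sqrt M$ clipped to $[-\sqrt L,\sqrt L]$. Its loss is $\lesssim\min\{1,(\hat\beta-\beta)^2\}$. Every policy used here has loss $\lesssim1$, so the regret is always $\lesssim N$. We use two estimators.

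\emph{Exploring through the gain.} Play each of the policies $(\pm M^{-1/2},0)$ for $n$ episodes. Then $\log x(1)$ is Gaussian, with known variance $q(1,\phi)\le(1+\sigma)^2$ and mean $A\pm\beta-q(1,\phi)/2$. Differencing the sample means estimates $\beta$ with mean squared error $\lesssim(1+\sigma)^2/n$. With $n=\lceil(1+\sigma)\sqrt N\rceil$, the regret is $\lesssim(1+\sigma)\sqrt N$.

\emph{Exploring through the noise.} Play $(0,\Gamma)$ for $n=\lceil\sqrt N\rceil$ episodes, where $\gamma=M\Gamma\in(0,1]$. Suppose that
\begin{equation}\label{large}
\sigma^2\ge L+\log(1+\sigma^2/\gamma).
\end{equation}
Put $\rho(x)=\gamma/(\gamma+\sigma^2x^2)$, and in each episode compute
\[
V=h\sum_k\rho(x_k),\qquad Y=\gamma^{-1/2}\sum_k\rho(x_k)\varepsilon_k(x_{k+1}-x_k).
\]
We have $|A|\le L+\sigma^2$ and $|\beta|\le\sigma+\sqrt L$. Hence the constants in the terms $O(\sqrt h)$ below depend only on the known quantities $\sigma,\gamma,L$.

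Apply It\^o's formula to $\Psi(x)=\log(1+\sigma^2x^2/\gamma)\ge0$, freeze $x$ at $x_k$ on each grid interval, and average over $\varepsilon_k$. The resulting generator is
\[
Ax\Psi'+\tfrac12(\sigma^2x^2+\gamma)\Psi''=(2A+\sigma^2)(1-\rho)+\sigma^2(3\rho-2).
\]
So $-\Psi(1)\le L+\sigma^2(3\E V-2)+O(\sqrt h)$, and \eqref{large} gives $\E V\ge1/3-O(\sqrt h)$.

Next write $Y=\beta V+\eta+r$, where $\eta$ is the contribution of the martingale part of $x$. It has mean zero. As $q\le2\sigma^2x^2+2\gamma\varepsilon_k^2$,
\[
\E\eta^2\le\frac h\gamma\sum_k\E\bigl[\rho(x_k)^2(2\sigma^2x_k^2+6\gamma)\bigr]+O(\sqrt h)\le6+O(\sqrt h).
\]
The remainder is
\[
r=\sum_k\rho(x_k)\Bigl[\beta h(\varepsilon_k^2-1)+\gamma^{-1/2}A\varepsilon_k\Bigl(hx_k+\int_{kh}^{(k+1)h}(x-x_k)\dd t\Bigr)\Bigr].
\]
Its $L^2$ norm is $O(\sqrt h)$, because the terms other than the integrals are martingale differences.

Choose $h$ so small that $\E V\ge1/4$, $\E\eta^2\le7$ and $\E r^2\le1/n$. Let $\hat\beta=\bar Y/\bar V$, where bars denote averages over the $n$ independent episodes. Since $0\le V\le1$, Chebyshev's inequality gives $\p(\bar V<1/8)\lesssim1/n$. Off this event, $|\hat\beta-\beta|\le8|\bar\eta+\bar r|$. The regret is therefore $\lesssim n+N/n\lesssim\sqrt N$.

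\emph{The two learners.} The data-driven learner explores through the noise with $\Gamma=1/M$ if \eqref{large} holds for $\gamma=1$. Otherwise $\sigma\lesssim1$, and it explores through the gain. In both cases its regret is $\lesssim\sqrt N$.

The scheduled learner plays $(0,1)$ in the first $\lceil\sqrt N\rceil+1$ episodes and sets $\Gamma_n=0$ afterwards. If \eqref{large} holds for $\gamma=M$, it uses the second estimator. Otherwise $\sigma^2<L+\log(1+\sigma^2)+\log\kappa$, so $\sigma^2\lesssim\log(e\kappa)$, and it goes on to explore through the gain. Its regret is $\lesssim\sqrt{N\log(e\kappa)}$. \qed

\section{Proof of Theorem~\ref{t2}}\label{a2}

\paragraph{Hard environments} Let $\psi_k$ be the symmetric tent function of height $1$ on the $k$th cell; if $s=\infty$, let $\psi_1\equiv1$. Then $\|\psi_k\|^2\ge1/(3d)$. An \emph{alternative} is a function $\theta=\sum_k\psi_kb_k$ with $b_k\in\mathbb R^l$ and $|b_k|^2=\tau$. It satisfies $\|\theta\|^2\ge\tau/3$ and, for $s\le1$,
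\[
|\theta(t)-\theta(t')|\le2\sqrt\tau\min\{1,d|t-t'|\}\le2|t-t'|^s .
\]
Take $m=l+1$, volatility $x\,\dd W^{(0)}+u^\top\dd W$, and $B=-\theta$. Then $q=x^2+|u|^2$ and $\phi^*=\theta$.

The choice $A=0$ gives an environment in $\C_s$, with law $\p_\theta$. The choice $A_n=\theta^\top\phi_n$ gives one in $\C_s^+$, with law $\p_\theta^+$. The drift is $-\theta^\top w$, where $w=u$ in the first case and $w=v$ in the second. For $\theta=0$ both laws equal $\p_0$. Since $|w|^2\lesssim q$, Girsanov's theorem gives the density with respect to $\p_0$,
\begin{equation}\label{lr}
\exp\sum_{n\le N}\Bigl(-\int_0^1\frac{\theta^\top w}{q}\,\dd x-\frac12\int_0^1\frac{(\theta^\top w)^2}{q}\,\dd t\Bigr).
\end{equation}
In either family, the divergence of the law for $\theta$ from the law for $\theta'$ on $\f_n$ is $\frac12\E_\theta\sum_{j\le n}\int((\theta-\theta')^\top w)^2/q\,\dd t$. Lemma~\ref{info}, applied with $K=L$ conditionally on the $\varepsilon_k$, gives in episode $n$
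\begin{equation}\label{inf}
\E\Bigl[\int_0^1\frac{|v|^2}q\dd t\Bigm|\f_{n-1}\Bigr]\lesssim\int_0^1\tr\Gamma_n\dd t,\qquad
\E\Bigl[\int_0^1\frac{|u|^2}q\dd t\Bigm|\f_{n-1}\Bigr]\lesssim\|\phi_n\|^2+\int_0^1\tr\Gamma_n\dd t .
\end{equation}

By \eqref{reg}, we can choose $c_0$ so that $R\le c_0N\tau$ implies $\E\sum_n\|\phi_n-\phi^*\|^2\le N\tau/96$. Let $\Omega=\{\sum_n\|\phi_n\|^2\le N\tau/12\}$. On $\Omega$, every alternative satisfies $\sum_n\|\phi_n-\theta\|^2\ge N\tau/12$. Hence
\begin{equation}\label{sep}
\p_0(\Omega)\ge\tfrac78,\qquad\p_\theta(\Omega)\le\tfrac18,\qquad\E_\theta\|\bar\phi-\theta\|^2\le\tfrac{\tau}{96}.
\end{equation}
In parts (c) and (d), the same holds under $\p_\theta^+$.

\paragraph{Part (a)} Take $b_k=\sqrt\tau e_i$ for all $k$. By \eqref{sep} and Pinsker's inequality,
\[
1\le\KL(\p_0\|\p_\theta)\le\frac\tau2\,\E_0\sum_n\int_0^1\frac{u_i^2}q\,\dd t .
\]
Sum over $i$ and use \eqref{inf} and \eqref{reg} to get $l\lesssim\tau R_0$.

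\paragraph{Parts (b) and (d)} Let each $b_k$ range over $\{\pm\sqrt{\tau/l}\}^l$, and work in either family. Suppose that an $\f_n$-measurable $\hat\theta$ has $\E_\theta\|\hat\theta-\theta\|^2\le\tau/24$ for all these $\theta$. We claim that
\begin{equation}\label{ass}
\max_\theta\E_\theta\sum_{j\le n}\int_0^1\frac{|w|^2}q\,\dd t\ge\frac{l^2d}{2\tau}.
\end{equation}
Estimate each of the $ld$ signs by the sign of $\langle\hat\theta,\psi_ke_i\rangle$. Each mistake contributes at least $\tau/(3ld)$ to the squared error, so the average error probability is at most $1/8$. The average total variation distance between laws differing in one sign is therefore at least $3/4$. By Pinsker's and Jensen's inequalities, their average divergence is at least $1$. This average is at most $2\tau/(l^2d)$ times the left side of \eqref{ass}, which proves the claim.

For (d), apply \eqref{ass} with $\hat\theta=\bar\phi$ and $w=v$. As $X$ is nonrandom, \eqref{inf} gives $X\gtrsim l^2d/\tau$, and $R_0\gtrsim X$ by \eqref{reg}.

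For (b), put $\mathcal E=\sup_{\C_s}\E X^+$ and $n=\min\{N,\lfloor96\mathcal E/\tau\rfloor+1\}$. By \eqref{sep}, for every $k\le N$,
\[
\E_\theta\sum_{j\le k}\|\phi_j-\theta\|^2\le2\mathcal E+k\tau/48 .
\]
The average of $\phi_1,\dots,\phi_n$ thus has mean squared error at most $\tau/24$; when $n=N$, use \eqref{sep} directly. It is $\f_{n-1}$-measurable. So \eqref{ass} with $w=u$, together with \eqref{inf}, gives $l^2d/\tau\lesssim\mathcal E+(n-1)\tau\lesssim\mathcal E$. Finally, $\mathcal E\lesssim N\tau$ by \eqref{reg}, so $\tau\gtrsim l\sqrt{d/N}$.

\paragraph{Part (c)} Let each $\Gamma_n$ be constant in time, and define
\[
\nu_{n,i}=(\Gamma_n)_{ii}+\tr\Gamma_n\cdot\E\bigl[v_i(t)^2/|v(t)|^2\bigm|\f_{n-1}\bigr].
\]
This does not depend on $t$, and $\sum_i\nu_{n,i}\le2\tr\Gamma_n$. The quantity $\|v\|^2$ is at most $|v(t)|^2$ plus the contribution of the other grid intervals. That contribution is conditionally independent of $v(t)$ and has mean at most $\tr\Gamma_n$. Lemma~\ref{info} therefore gives
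\begin{equation}\label{flat}
\E_0\bigl[v_i(t)^2/q(t)\bigm|\f_{n-1}\bigr]\lesssim\nu_{n,i}\qquad\text{for every }t .
\end{equation}

Fix $i$ with $\E_0\sum_n\nu_{n,i}\le2\E_0X/l$, and put $\beta=1+16\E_0X/l$. By \eqref{reg} and part (a), $\beta\lesssim R_0/l$. Let $\hat n$ be the largest $n\in\{0,\dots,N\}$ with $\sum_{j\le n}\nu_{j,i}\le\beta$. Then $\{n\le\hat n\}\in\f_{n-1}$ and $\p_0(\hat n<N)\le1/8$. Set
\[
Z_k=\sum_{n\le\hat n}\int_0^1\frac{\psi_kv_i}{q}\,\dd x,\qquad V_k=\sum_{n\le\hat n}\int_0^1\frac{\psi_k^2v_i^2}{q}\,\dd t .
\]
Under $\p_0$, $Z_k$ is the terminal value of a continuous martingale with bounded quadratic variation $V_k$.

Take $b_k=\pm\sqrt\tau e_i$ with independent uniform signs. Stopping \eqref{lr} at $\hat n$, with $w=v$, and averaging over the signs gives the probability density
\[
\ell=\prod_{k=1}^d\cosh(\sqrt\tau Z_k)\,e^{-\tau V_k/2}.
\]
On $\{\hat n=N\}$, the measure $\ell\,\dd\p_0$ agrees with the average of the $\p_\theta^+$. By \eqref{sep}, it gives $\Omega\cap\{\hat n=N\}$ mass at most $1/8$, whereas $\p_0$ gives it mass at least $3/4$. Now use Pinsker's inequality, the bound $\log\cosh y\ge y^2/2-y^4/12$, the identity $\E_0Z_k^2=\E_0V_k$, and the Burkholder--Davis--Gundy inequality:
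\begin{equation}\label{mix}
\frac34\le-\E_0\log\ell\le\frac{\tau^2}{12}\sum_k\E_0Z_k^4\lesssim\tau^2\sum_k\E_0V_k^2 .
\end{equation}

For fixed $t$, let $\xi_n$ be the value of $\mathbf 1_{\{n\le\hat n\}}v_i(t)^2/q(t)$ in episode $n$. Then $0\le\xi_n\lesssim1$, and \eqref{flat} gives $\sum_n\E_0[\xi_n\mid\f_{n-1}]\lesssim\beta$ almost surely. Expanding the square and conditioning on the earlier index yields $\E_0(\sum_n\xi_n)^2\lesssim\beta+\beta^2\lesssim\beta^2$. Integrating over a cell gives $\E_0V_k^2\lesssim\beta^2/d^2$. So \eqref{mix} forces $\beta\gtrsim\sqrt d/\tau$, and $R_0\gtrsim l\sqrt d/\tau$. \qed

\section{Proof of Theorem~\ref{t3}}\label{a3}

Each version of the algorithm is of the stated kind by construction. Losses are nonnegative, so in the analysis we may let the test and the training run to completion beyond episode $N$, with $A_n=0$ there.

\paragraph{Approximation} By \eqref{d}, $\|\phi^*-P_d\phi^*\|\lesssim\sqrt\tau$. For every step function $\phi$,
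\begin{equation}\label{gal}
P_dg_\phi=(P_dM)(\phi-P_d\phi^*)+P_d\bigl[M(P_d\phi^*-\phi^*)\bigr].
\end{equation}
The last term has norm $\lesssim\sqrt\tau$, and $L^{-1}I\preceq P_dM\preceq LI$. With $G=\|P_dg_0\|^2$, it follows that
\begin{equation}\label{G}
G\lesssim\|\phi^*\|^2\lesssim G+\tau .
\end{equation}

\paragraph{Training} Condition on the outcome of the test, and let $\zeta_j^2=\E\|\phi^{(j)}-P_d\phi^*\|^2$. The map $\Pi$ is nonexpansive and fixes $P_d\phi^*$. By \eqref{gal} and Lemma~\ref{probe}, for some $c\lesssim1$,
\[
\zeta_{j+1}\le\lambda\zeta_j+c\sqrt\tau+c\sqrt{ld}\,\lambda^{j/2}.
\]
Hence $\zeta_J\lesssim\sqrt\tau+\sqrt{ld}\,\lambda^{J/2}\lesssim\sqrt\tau$. The number of training episodes is $\lesssim l\lambda^{-J}\lesssim l^2d/\tau\le N\tau$. So training and then playing $\phi^{(J)}$ costs $\lesssim N\tau$.

\paragraph{Tests} We show that each test satisfies
\begin{equation}\label{test}
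\p(\text{accept})\le1/N\quad\text{if }G\ge\tau,\qquad\qquad\p(\text{reject})\lesssim1/N+\Lambda G/\tau .
\end{equation}
The bounds of Lemma~\ref{probe} hold conditionally on the past, so the Azuma--Hoeffding inequality applies to repetitions.

\emph{Scheduled test.} For large $c_1$, each sweep has error below $\sqrt\tau/4$ with conditional probability at least $3/4$. With probability at least $1-1/N$, the test therefore rejects if $G\ge\tau$ and accepts if $G\le\tau/16$. This gives \eqref{test}. The test uses $\lesssim\Lambda l^2d/\tau$ episodes.

\emph{Episode-adaptive test.} In one trial, let $V=\|f\|^2=\|\omega^\top P_dg_0\|^2$. Then $\E V=G/l$ and $\E V^2\le3(G/l)^2$, so $\p(V\ge G/(2l))\ge1/12$ by the Paley--Zygmund inequality. Write
\[
\langle\hat f_1,\hat f_2\rangle-V=\langle\hat f_1-f,f\rangle+\langle\hat f_2-f,\hat f_1\rangle .
\]
Let $n$ be the probe size. By Lemma~\ref{probe}, the second moment of this difference given $\omega$ is
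\[
\lesssim V/n+d/n^2\lesssim c_1^{-1}(V+\tau/l)^2 .
\]
For large $c_1$, its absolute value is thus at most $(V+\tau/l)/10$ with probability at least $0.99$. In that case the trial is positive if $V\ge\tau/(2l)$ and negative if $V\le\tau/(8l)$. So a trial is positive with probability above $0.08$ if $G\ge\tau$. By Markov's inequality, it is positive with probability at most $0.02$ if $G\le\tau/800$. Repetition gives \eqref{test}. The test uses $\lesssim\Lambda l\sqrt d/\tau$ episodes.

\emph{Fully adaptive test.} Let $y_r$ be the value of $P_dg_0$ at the $r$th cell and coordinate. The $y_r$ are independent and identically distributed, with $\E y_r^2=G/l$. Put $K=ld\Lambda\le N\Lambda$. Each probe estimates $y_r$ with mean squared error $\lesssim rb/c_1$. For large $c_1$, with probability at least $1-1/(2N)$, all $K$ medians satisfy $|\hat y_r-y_r|\le\sqrt{rb}$. On this event the test rejects if some $y_r^2\ge9rb$, and only if some $y_r^2\ge rb$. The second bound in \eqref{test} follows from
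\[
\sum_r\p(y_r^2\ge rb)\le\E y_1^2/b=18\Lambda G/\tau .
\]
If $G\ge\tau$, then $Z=y_1^2/(9b)$ has mean at least $2\Lambda$, and
\[
\sum_{r\le K}\p(y_r^2\ge9rb)=\E\min\{\lfloor Z\rfloor,K\}\ge\Lambda .
\]
Indeed, if $Z<K$ always, the expectation is at least $2\Lambda-1$. Otherwise one of the $ld$ equally likely outcomes alone contributes $K/(ld)=\Lambda$. By independence, some $y_r^2\ge9rb$ except with probability $e^{-\Lambda}\le1/(2N)$. This gives the first bound in \eqref{test}. The number of episodes is
\[
\lesssim\Lambda\sum_{r\le K}\bigl(1+d/(rb)\bigr)\lesssim\Lambda^3ld/\tau,
\]
and each of them adds only $1/d$ to $X$.

\paragraph{Regret} Every test lasts $\lesssim\Lambda^3N\tau$ episodes and adds $\lesssim\Lambda^3F$ to $X$. Each episode has loss $\lesssim1$, and $N\tau\ge1$. By \eqref{G} and \eqref{test}, playing the zero gain after acceptance costs $\lesssim N\tau$ in expectation. Together with the training bound, this gives $R\lesssim\Lambda^3N\tau$.

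For the other bound, the test and the episodes played at $(0,0)$ cost $\lesssim\Lambda^3F+N\|\phi^*\|^2$ within the first $N$ episodes. By \eqref{G} and \eqref{test}, what follows a rejection costs
\[
\lesssim N\tau\,\p(\text{reject})\lesssim1+\Lambda N\|\phi^*\|^2 .
\]
The scheduled learner also trains after acceptance, at cost $\lesssim l^2d/\tau=F$. Adding these terms gives $R\lesssim\Lambda^3(F+N\|\phi^*\|^2)$. \qed

\end{document}
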